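# Staircase Lagrange multipliers and the complexity of the iterated Tikhonov Kaczmarz method for systems of linear ill-posed equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many steps the *iterated Tikhonov Kaczmarz* (iTK) method needs, under the best choice of its Lagrange multipliers, to solve a system of linear ill-posed equations with an error of optimal order. We consider Hölder source conditions with exponent below $1/2$. Our benchmark is any sequence of multipliers and equations that reproduces the error estimate of the iterated Tikhonov method; it may depend on the solution, but not on the noise level. We show that the number of steps of such a sequence forces an explicit splitting inequality for the adjoint operators. Conversely, under this inequality a cyclic *staircase* of piecewise constant multipliers is order optimal for every smaller exponent, and its work, as a function of the regularization parameter, exceeds the benchmark by at most a logarithmic factor. An *a posteriori* version is given for noisy data. For operators whose range is a Sobolev space $H^a$ on a closed manifold, $O(|\log\delta|)$ steps suffice at noise level $\delta$ if the data sets overlap. If they meet along smooth interfaces then, apart from finitely many threshold exponents, the work is either polylogarithmic or a power, which we determine exactly. The inverse potential problem on a smooth domain needs $O(|\log\delta|^3)$ steps. Finally, for each choice of its parameters, the range-relaxed rule needs polynomially many steps on a system where logarithmically many suffice.

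Keywords: ill-posed problems, Kaczmarz method, iterated Tikhonov method, iteration complexity, order optimality, stable splittings

## 1. Introduction

This article is about the cost of the *iterated Tikhonov Kaczmarz* (iTK) method. We ask how many steps are needed to reach an error of optimal order, and which Lagrange multipliers keep this number small.

The *inverse problem* is to recover $x\in X$ from the system

$$A_i x=y_i,\qquad i=0,\dots,N-1, \tag{1}$$

where $A_i:X\to Y_i$ are bounded linear operators between Hilbert spaces. We write $Y=Y_0\times\dots\times Y_{N-1}$ and $\mathbf A=(A_0,\dots,A_{N-1}):X\to Y$. The measured data $\mathbf y^\delta=(y_i^\delta)$ satisfy

$$\|y_i^\delta-y_i\|\le\delta_i,\qquad \delta^2:=\delta_0^2+\dots+\delta_{N-1}^2. \tag{2}$$

Starting from $x_0^\delta=x_0$, each iTK step selects an equation $i=i_k$ and a multiplier $\lambda_k\ge0$, and sets

$$x_{k+1}^\delta=\arg\min_{x\in X}\big\{\lambda_k\|A_ix-y_i^\delta\|^2+\|x-x_k^\delta\|^2\big\}. \tag{3}$$

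We call the sequence $(i_k,\lambda_k)$ a *schedule* and put $\sigma_k:=\lambda_0+\dots+\lambda_{k-1}$. A *cycle* consists of $N$ consecutive steps with $i=0,\dots,N-1$. Cost is measured by the number of steps (3).

### 1.1. Iterated Tikhonov methods

For $N=1$ the question is settled. Let $x^\dagger$ be the solution nearest to $x_0$, and let $x^\dagger-x_0\in R((\mathbf A^*\mathbf A)^\nu)$ with $0<\nu\le1$. Hanke and Groetsch [11] showed that the error for exact data is $O(\sigma_k^{-\nu})$, while the noise contributes at most $\delta\sigma_k^{1/2}$. Hence the optimal order

$$\|x_k^\delta-x^\dagger\|=O\big(\delta^{2\nu/(2\nu+1)}\big)\quad\text{is reached when}\quad\sigma_k\asymp t:=\delta^{-2/(2\nu+1)}. \tag{4}$$

Constant multipliers need about $t$ steps to get there, and geometrically increasing ones about $\log t$. The range-relaxed rule of Boiger, Leitão and Svaiter [2] also stops after logarithmically many steps. This exponential saving is the main reason for using nonstationary multipliers.

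### 1.2. Iterated Tikhonov Kaczmarz methods

For $N\ge2$ the resolvents in (3) do not commute, and the spectral argument of [11] is not available. Convergence for constant multipliers was proved in [4], and Kindermann and Leitão [13] obtained rates for stationary Kaczmarz methods.

Filippozzi, Rabelo, Boiger and Leitão [9] raised the problem of choosing the multipliers efficiently, and proposed the range-relaxed iTK (rriTK) method. Their bound for its stopping index is $O((\min_i\delta_i)^{-2})$, as for the Landweber Kaczmarz iteration. Their experiments suggest that much more is possible. In the inverse potential problem, three decreasing noise levels required 2, 6 and 7 cycles, against 10, 35 and 88 for Landweber Kaczmarz [9, table 2]. To our knowledge, it has not been known for which systems the saving of section 1.1 survives the splitting into $N$ equations, or which multipliers realize it.

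For well-posed problems, the speed of Kaczmarz and Schwarz methods is described by stable space splittings [15, 17, 18]; see [19] for recent sharp bounds for matrices. Schwarz methods for a Tikhonov functional with a fixed parameter are studied in [12]. Polynomial estimates for cyclic projections were proved by Badea and Seifert [1] and by Reich and Zalas [16]. These results concern the repetition of one fixed sweep. Here the sweep changes with the multipliers, whose sum is limited by the noise.

### 1.3. Main results

Let $0<\nu<1/2$. We say that order $\nu$ is *attainable with work* $n(t)$ if, for every solution in the source set, there is a schedule which for each $t\ge1$ reaches the exact data error $O(t^{-\nu})$ with $\sigma_k=O(t)$ in $O(n(t))$ steps. The schedule may use the equations in any order and may depend on the solution. It may not depend on $t$.

**Characterization.** Attainability with work $n$ implies a splitting inequality $S(\nu,n)$, which involves only the operators (theorem 3.1). Conversely, $S(\nu,n)$ implies that every order $\mu<\nu$ is attained by one explicit cyclic schedule, the *staircase* (theorem 3.3 and corollary 3.4). Its work is $O(n(t)\log t)$, and $O(n(t))$ if $n$ is a positive power. Rules that depend on the noise level, such as rriTK, are covered with a further loss in the exponent (proposition 3.5).

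**Noisy data.** A computable functional selects an order optimal iterate. For small $\delta$, a restarted version finds one in $O(n(t)|\log\delta|\log|\log\delta|)$ steps, without knowing $\mu$, $\nu$ or $n$ (theorem 4.2).

**Finitely smoothing problems.** Let the data be the restrictions to subdomains of $Kx$, where $K$ has range $H^a(\Gamma)$ and $\Gamma$ is a closed manifold. If the subdomains do not overlap, assume that the interfaces are smooth and that $a(1-2\nu)\notin\{\frac12,\frac32,\dots\}$. Let $\beta$ be the least half-integer above $a(1-2\nu)$. Theorem 5.1 gives the following.

| Subdomains | Work for order $\nu$ |
|---|---|
| overlapping | $O(\log t)$ |
| not overlapping, $a<\beta$ | $O(\log t)$ |
| not overlapping, $a=\beta$ | $O(\log^3t)$ |
| not overlapping, $a>\beta$ | exactly of order $t^{1-\beta/a}$ |

For example, if $a=1$ and there is no overlap, the work jumps from $\log t$ to $t^{1/2}$ as $\nu$ crosses $1/4$. The inverse potential problem on a smooth domain is the critical case $a=\beta=1/2$.

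**The range-relaxed rule.** For every choice of its parameters there is a system of two equations on which rriTK needs at least $ct$ steps in the worst case, whereas the staircase needs $O(\log t)$ (theorem 5.4).

### 1.4. Outline

Section 2 contains the definitions, the method and two preliminary estimates. Section 3 proves the characterization for exact data, and section 4 treats noisy data. The applications are in section 5, and section 6 lists open questions.

## 2. A staircase iterated Tikhonov Kaczmarz method

### 2.1. Main assumptions

Throughout the article we assume:

(A1) $X$ and $Y_i$ are real Hilbert spaces, and the operators $A_i$ are linear and bounded.

(A2) System (1) is solvable.

We denote by $x^\dagger$ the solution nearest to $x_0$, and put $e:=x^\dagger-x_0\in N(\mathbf A)^\perp$. For exact data the iterates are written $x_k$. Their errors $e_k:=x^\dagger-x_k$ satisfy $e_{k+1}=(I+\lambda_kA_{i_k}^*A_{i_k})^{-1}e_k$.

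Let $\|e\|_\nu:=\inf\{\|w\|:e=(\mathbf A^*\mathbf A)^\nu w\}$. For $0<\nu<1/2$ the interpolation inequality [7] gives

$$\|\mathbf A^*\eta\|_\nu\le\|\eta\|^{2\nu}\|\mathbf A^*\eta\|^{1-2\nu},\qquad\eta\in Y. \tag{5}$$

A *work function* is a nondecreasing function $n:[1,\infty)\to[1,\infty)$ with $\sup_t n(2t)/n(t)<\infty$.

**Definition 2.1.** Order $\nu$ is **attainable with work** $n$ if there is $M\ge1$ with the following property. For every $e$ with $\|e\|_\nu\le1$ there is a schedule such that, for every $t\ge1$, some index $k$ satisfies

$$\|e_k\|\le Mt^{-\nu},\qquad\sigma_k\le Mt,\qquad k\le Mn(t). \tag{6}$$

By lemma 2.4(d) below, (6) yields the optimal error (4) within $Mn(t)$ steps. The run of any adaptive rule on exact data is a schedule in this sense.

**Definition 2.2.** The system satisfies the **splitting inequality** $S(\nu,n)$ if there is $M\ge1$ such that, for all $\eta\in Y$ and $t\ge1$, some $\xi=(\xi_i)\in Y$ satisfies

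$$\|\mathbf A^*(\eta-\xi)\|+t^{-1/2}\|\xi\|\le Mt^{-\nu}\|\eta\|^{2\nu}\|\mathbf A^*\eta\|^{1-2\nu}, \tag{7}$$

$$\sum_i\|A_i^*\xi_i\|^2\le M^2n(t)\|\mathbf A^*\eta\|^2. \tag{8}$$

Inequality (7) alone can always be satisfied. Inequality (8) limits the cancellation between the terms of $\mathbf A^*\xi=\sum_iA_i^*\xi_i$.

**Remark 2.3 (The two extreme cases).** The right-hand side of (7) is at least $M\min\{\|\mathbf A^*\eta\|,t^{-1/2}\|\eta\|\}$. This has two consequences, valid for all $0<\nu<1/2$.

(a) Every system satisfies $S(\nu,n)$ with $n(t)=t$. Indeed, let $\xi$ be the spectral projection of $\eta$ for $\mathbf A\mathbf A^*$ and the interval $[1/t,\infty)$. Both terms on the left of (7) are bounded by the above minimum, and (8) follows from $\|\xi\|^2\le t\|\mathbf A^*\eta\|^2$.

(b) Suppose that for every $\eta$ there is $\xi$ with

$$\mathbf A^*\xi=\mathbf A^*\eta,\qquad\|\xi\|\le C\|\eta\|,\qquad\|A_i^*\xi_i\|\le C\|\mathbf A^*\eta\|\quad\text{for all }i.$$

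Then $S(\nu,1)$ holds: use this $\xi$ if $\|\eta\|\le t^{1/2}\|\mathbf A^*\eta\|$, and $\xi=0$ otherwise.

The letters $C$ and $c$ denote positive constants. They may depend on the system (including $N$), on the exponents and on $M$, but not on $e$, $\eta$, $t$ or $\delta$.

### 2.2. Description of the method

With $i=i_k$ and $b_k^\delta:=y_i^\delta-A_ix_{k+1}^\delta$, step (3) reads $x_{k+1}^\delta=x_k^\delta+\lambda_kA_i^*b_k^\delta$. Regarding each $Y_i$ as a subspace of $Y$, we obtain

$$x_k^\delta=x_0+\mathbf A^*\xi^{k,\delta},\qquad\xi^{k,\delta}:=\sum_{l<k}\lambda_lb_l^\delta\in Y. \tag{9}$$

For exact data we write $b_k=A_{i_k}e_{k+1}$ and $\xi^k$.

Fix an integer $r\ge2$ and positive integers $n_0,n_1,\dots$ The **staircase** is the schedule whose $j$th *stage*, $j=0,1,\dots$, consists of $rn_j$ cycles with the constant multiplier $r^j/n_j$. Thus only $N$ resolvents occur in each stage. For noisy data the output is selected by the computable functional

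$$U(\xi):=\|\mathbf A^*\xi\|^2-2\langle\xi,\mathbf y^\delta-\mathbf Ax_0\rangle+2\delta\|\xi\|. \tag{10}$$

**Algorithm 1.** The staircase iTK method, for $0<\delta<1$.

> [1] choose $r$ and $(n_j)$; set $J_\delta:=\lfloor\log_r\delta^{-2}\rfloor$;
>
> [2] **for** $j=0,\dots,J_\delta$, **repeat** $rn_j$ times:
>
> > [2.1] perform one cycle of steps (3) with multiplier $r^j/n_j$, updating (9);
> >
> > [2.2] evaluate $U(\xi^{k,\delta})$; if this is the least value so far, set $\hat x^\delta:=x_k^\delta$;
>
> [3] **return** $\hat x^\delta$.

The two parameters have different roles. The numbers $n_j$ pay for the cancellation in (8). The ratio $r$ pays for the changes of multiplier: each change costs a fixed factor in our estimates, and this factor is absorbed when $r$ is large.

### 2.3. Preliminary results

**Lemma 2.4.** *For every schedule and all $l\le k$:*

*(a)* $\|e_l\|^2-\|e_k\|^2=\sum_{j=l}^{k-1}\big(\|x_{j+1}-x_j\|^2+2\lambda_j\|b_j\|^2\big)$;

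*(b)* $\|\xi^k-\xi^l\|\le(\sigma_k-\sigma_l)^{1/2}\|e_l\|$;

*(c)* $\sum_i\|A_i^*\xi_i^k\|^2\le k\|e\|^2$;

*(d)* $\|x_k^\delta-x_k\|\le\delta\sigma_k^{1/2}$ *and* $\|\xi^{k,\delta}-\xi^k\|\le\delta\sigma_k$;

*(e)* $\|x_k-x_0\|\le\sigma_k^{1/2}\|\mathbf Ae\|$.

**Proof.** Squaring $e_j=e_{j+1}+\lambda_jA_{i_j}^*b_j$ gives (a). Assertions (b) and (c) follow from (a) and the Cauchy–Schwarz inequality. For (c), note that $A_i^*\xi_i^k$ is the sum of the increments $x_{j+1}-x_j$ with $j<k$ and $i_j=i$.

For (d), let $d_j=x_j^\delta-x_j$ and $g_j=b_j^\delta-b_j$. With $i=i_j$ we have $d_{j+1}-d_j=\lambda_jA_i^*g_j$ and $A_id_{j+1}=y_i^\delta-y_i-g_j$. Hence

$$\|d_{j+1}\|^2-\|d_j\|^2\le2\lambda_j\langle g_j,y_i^\delta-y_i-g_j\rangle\le\lambda_j(\delta^2-\|g_j\|^2).$$

Summation gives $\|d_k\|^2+\sum_{j<k}\lambda_j\|g_j\|^2\le\delta^2\sigma_k$, and therefore also $\sum_{j<k}\lambda_j\|g_j\|\le\delta\sigma_k$.

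Finally, (e) is (d) for the perturbed data $\mathbf Ax_0$, for which the iteration stays at $x_0$. □

The next estimate concerns cycles with a constant multiplier. It is the analogue for resolvents of [16, lemma 4.1(iii)], and the numerical range argument goes back to [5, 1]. We include the proof because we need a constant independent of $\lambda$.

**Proposition 2.5.** *Let $\lambda>0$, $R_i=(I+\lambda A_i^*A_i)^{-1}$ and $T=R_{N-1}\cdots R_0$. For all $m\ge1$ and $\xi\in Y$,*

$$\|T^m\mathbf A^*\xi\|^2\le\frac{4N^3}{m}\Big(\sum_i\|A_i^*\xi_i\|^2+\frac{\|\xi\|^2}{\lambda}\Big). \tag{11}$$

**Proof.** We work in the complexified spaces. Put

$$\Phi_i:=I-R_i=A_i^*(\lambda^{-1}I+A_iA_i^*)^{-1}A_i,\qquad0\le\Phi_i\le I.$$

Given $z$, let $z_0=z$, $z_{i+1}=R_iz_i$, $\alpha_i=\|\Phi_i^{1/2}z_i\|$ and $G(z)=\|z\|^2-\|Tz\|^2$. Then

$$\|z_i-z_{i+1}\|^2\le\alpha_i^2\le\|z_i\|^2-\|z_{i+1}\|^2,$$

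so that

$$\|\Phi_i^{1/2}z\|\le\alpha_i+\|z-z_i\|\le\sum_j\alpha_j\le(NG(z))^{1/2}. \tag{12}$$

Since $(I-T)z=\sum_i\Phi_iz_i$, it follows that $|\langle(I-T)z,z\rangle|\le NG(z)$. Every point $w$ of the numerical range $W(T)$ therefore satisfies $|1-w|\le N(1-|w|^2)$. Consequently,

$$|w^m(1-w)|\le2N|w|^m(1-|w|)\le\frac{3N}{4m}.$$

The Crouzeix–Palencia theorem [3] states that $\|p(T)\|\le(1+\sqrt2)\sup_{W(T)}|p|$ for every polynomial $p$. It gives $\|T^m(I-T)\|\le2N/m$. Thus $G(T^mu)\le4N/m$ for $\|u\|=1$, and (12) yields

$$\sum_i\|\Phi_i^{1/2}T^mu\|^2\le4N^3/m.$$

The same bound holds for $T^*$, which is the product in reverse order. Now use

$$|\langle A_i^*\xi_i,z\rangle|\le\big(\|A_i^*\xi_i\|^2+\lambda^{-1}\|\xi_i\|^2\big)^{1/2}\|\Phi_i^{1/2}z\|$$

with $z=(T^*)^mu$, sum over $i$, and take the supremum over $u$. □

## 3. Complexity for exact data

We first show that the splitting inequality bounds the work of every schedule from below.

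**Theorem 3.1 (Necessity).** *Let $0<\nu<1/2$. If order $\nu$ is attainable with work $n$, then $S(\nu,n)$ holds.*

**Proof.** Let $e=\mathbf A^*\eta$. If $e=0$, take $\xi=0$. Otherwise we may assume by homogeneity that $\|\eta\|^{2\nu}\|e\|^{1-2\nu}=1$. Then $\|e\|_\nu\le1$ by (5), and $\|e\|\le\|\mathbf A\|^{2\nu}$.

Take the schedule of definition 2.1, and let $\kappa(t)$ be the first index $k$ with $\|e_k\|\le Mt^{-\nu}$. This index satisfies (6) and is nondecreasing in $t$. Fix $t\ge1$ and put $t_j=2^{-j}t$ for $0\le j\le J$, where $t_J\in[1,2)$. Applying lemma 2.4(b) between consecutive indices $\kappa(t_j)$ gives

$$\|\xi^{\kappa(t)}\|\le(2M)^{1/2}\|e\|+\sum_{j<J}(Mt_j)^{1/2}Mt_{j+1}^{-\nu}\le Ct^{1/2-\nu},$$

because $\nu<1/2$. Since $\mathbf A^*(\eta-\xi^{\kappa(t)})=e_{\kappa(t)}$, the vector $\xi=\xi^{\kappa(t)}$ satisfies (7). It satisfies (8) by lemma 2.4(c). □

For the converse it is not enough to reduce the error in each stage. The error must also remain smooth enough for the next stage. As in the analysis of greedy algorithms [6], we follow the error together with the size of a representation of it. Put

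$$Q_s(\eta):=\|\mathbf A^*\eta\|+s^{-1/2}\|\eta\|.$$

**Lemma 3.2 (One stage).** *Assume $S(\nu,n)$ with $0<\nu<1/2$. There is $C_1\ge1$ with the following property. Let $m\ge\bar n\ge1$ be integers and let*

$$1\le\bar n\lambda\le s\le t:=m\lambda,\qquad\bar n\ge n(t).$$

*Perform $m$ cycles with multiplier $\lambda$ and exact data, starting from the error $\mathbf A^*\eta$. Let $\xi$ be the resulting increment of the vector (9), so that the new error is $\mathbf A^*(\eta-\xi)$. Then*

$$Q_t(\eta-\xi)\le C_1(s/t)^\nu Q_s(\eta). \tag{13}$$

**Proof.** Write $Q=Q_s(\eta)$. We claim that

$$\|T^l\mathbf A^*\eta\|\le C\Big(\frac{s}{l\lambda}\Big)^\nu Q,\qquad1\le l\le m. \tag{14}$$

For $l\le\bar n$ this holds because $\|T\|\le1$ and $l\lambda\le s$.

For $l>\bar n$, let $\zeta$ be the vector given by $S(\nu,n)$ for $\eta$ and the parameter $l\lambda$. We have $n(l\lambda)\le\bar n$ and $\|\eta\|^{2\nu}\|\mathbf A^*\eta\|^{1-2\nu}\le s^\nu Q$. Hence (11), (7) and (8) give

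$$\|T^l\mathbf A^*\eta\|\le\|\mathbf A^*(\eta-\zeta)\|+\|T^l\mathbf A^*\zeta\|\le C\Big[\Big(\frac{s}{l\lambda}\Big)^\nu+\Big(\frac{\bar n}{l}\Big)^{1/2}\Big]Q.$$

Since $(\bar n/l)^{1/2}\le(\bar n/l)^\nu\le(s/(l\lambda))^\nu$, this proves (14).

Next apply lemma 2.4(b) to the first cycle, and to each group of cycles numbered from $2^j+1$ to $\min\{2^{j+1},m\}$. By (14) and $\lambda\le s$,

$$\|\xi\|\le(N\lambda)^{1/2}Q+C\sum_{2^j<m}(2^j\lambda)^{1/2-\nu}s^\nu Q\le Ct^{1/2-\nu}s^\nu Q.$$

Finally, $t^{-1/2}\|\eta\|\le(s/t)^{1/2}Q\le(s/t)^\nu Q$. The last two estimates and (14) with $l=m$ give (13). □

We now specify the index at which the staircase reaches the parameter $t\ge1$. Let

$$J=\lfloor\log_rt\rfloor,\qquad m=\lfloor n_Jt/r^J\rfloor,\qquad k(t):=N\big(r(n_0+\dots+n_{J-1})+m\big).$$

Then $n_J\le m<rn_J$, and $k(t)$ marks the end of the $m$th cycle of stage $J$.

**Theorem 3.3 (Sufficiency).** *Let $0<\mu<\nu<1/2$ and assume $S(\nu,n)$. There are constants $r_0$ and $C$ such that the following holds for all $r\ge r_0$ and $t\ge1$. If*

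$$n_j\ge n(\min\{r^{j+1},t\})\qquad\text{for }0\le j\le\log_rt, \tag{15}$$

*then the staircase satisfies, at $k=k(t)$,*

$$\|e_k\|+t^{-1/2}\|\xi^k\|\le Ct^{-\mu}\|e\|_\mu,\qquad\sigma_k\le3Nt. \tag{16}$$

*The constant $C$ does not depend on $r$ or $(n_j)$.*

**Proof.** Let $\gamma=(\mu+\nu)/2$, and choose $r_0\ge2$ with $r_0^{\nu-\gamma}\ge C_1$. Put $t_j=r^j$ for $j\le J$, and

$$\bar t=t_{J+1}:=mr^J/n_J,\qquad\text{so that}\quad\max\{t_J,t/2\}\le\bar t\le t.$$

We regard stage $J$ as ending at $k=k(t)$. The multipliers of stage $j$ then add up to $Nt_{j+1}$, and hence $\sigma_k\le N(2r^J+t)\le3Nt$. By (15), lemma 3.2 applies to stage $j$ with $\bar n=n_j$, final parameter $t_{j+1}$, and any $s\in[t_j,t_{j+1}]$. The rest of the proof has two steps.

**Step 1.** Suppose that $e=\mathbf A^*\eta$ with $\|\eta\|\le s^{1/2}\|e\|$ and $1\le s\le\bar t$. We show that

$$\|e_k\|+\bar t^{-1/2}\|\xi^k\|\le C(s/\bar t)^\gamma\|e\|. \tag{17}$$

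Choose $j\le J$ with $t_j\le s\le t_{j+1}$, and let $l$ be the index at which stage $j$ starts. Since $\sigma_l\le2Ns$, lemma 2.4(a) and (b) give

$$Q_s(\eta-\xi^l)\le(2+\sqrt{2N})\|e\|.$$

Apply (13) to stage $j$ with this $s$, and to each later stage $j'$ with $t_{j'}$ in place of $s$. Every stage strictly between $j$ and $J$ contributes the factor $C_1r^{-\nu}\le r^{-\gamma}$. The constant $C_1$ thus remains only for the first and the last stage, and

$$Q_{\bar t}(\eta-\xi^k)\le C_1^2(2+\sqrt{2N})(s/\bar t)^\gamma\|e\|.$$

Together with $\bar t^{-1/2}\|\eta\|\le(s/\bar t)^\gamma\|e\|$, this proves (17).

**Step 2.** Let $\|e\|_\mu\le1$, let $E$ be the spectral measure of $\mathbf A^*\mathbf A$, and let $L=\lfloor\log_2\bar t\rfloor$. Write $e=g_0+\dots+g_L+f$, where

$$g_0=E([1,\infty))e,\qquad g_l=E([2^{-l},2^{1-l}))e\quad(l\ge1),\qquad f=E((0,2^{-L}))e.$$

Then $\|g_l\|\le C2^{-l\mu}$ and $\|f\|\le C\bar t^{-\mu}$. Moreover, $g_l=\mathbf A^*\eta_l$ with $\|\eta_l\|\le2^{l/2}\|g_l\|$.

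The schedule is fixed, so $e_k$ and $\xi^k$ depend linearly on $e$. We use (17) with $s=2^l$ for $g_l$, and lemma 2.4(a) and (b) for $f$. Since $\gamma>\mu$,

$$\|e_k\|+\bar t^{-1/2}\|\xi^k\|\le C\bar t^{-\gamma}\sum_{l\le L}2^{l(\gamma-\mu)}+C\bar t^{-\mu}\le C\bar t^{-\mu}.$$

This gives (16), because $t/2\le\bar t\le t$. □

**Corollary 3.4 (Near optimality of the staircase).** *Let $0<\mu<\nu<1/2$. Suppose that order $\nu$ is attainable with work $n$, or merely that $S(\nu,n)$ holds. Then, for each sufficiently large fixed $r$, the staircase with $n_j=\lceil n(r^{j+1})\rceil$ attains order $\mu$ with work*

$$\hat n(t):=\sum_{0\le j\le\log_2t}n(2^j)\le(1+\log_2t)\,n(t).$$

*If $n(t)=t^\alpha$ with $\alpha>0$, then $\hat n(t)\le Cn(t)$.*

**Proof.** Combine theorems 3.1 and 3.3. Since $n$ is a work function,

$$k(t)\le Nr\sum_{j\le J}\lceil n(r^{j+1})\rceil\le C_r\,\hat n(t).\qquad\square$$

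Definition 2.1 uses one schedule for all $t$. The next result drops this requirement, at the price of a smaller exponent.

**Proposition 3.5 (Rules that depend on the noise level).** *Let $0<\nu<1/2$ and $M\ge1$. Suppose that for every $e$ with $\|e\|_\nu\le1$ and every $t\ge1$ there is a schedule of length $k\le Mn(t)$, depending on $e$ and $t$, with $\|e_k\|\le Mt^{-\nu}$. Suppose also that this schedule satisfies one of the conditions*

*(i) $\sigma_k\le Mt$;*

*(ii) $\|b_l\|\ge\delta/M$ whenever $\lambda_l>0$, where $\delta=t^{-\nu-1/2}$.*

*Then $S(\nu',n)$ holds with $\nu'=\nu/(1+4\nu)$.*

Condition (ii) holds for every rule that never pushes a residual below the noise level $\delta_i=\delta/\sqrt N$. The rriTK method is such a rule.

**Proof.** Let $e=\mathbf A^*\eta\ne0$ and $s=\max\{1,\|\eta\|^2/\|e\|^2\}$. As $\|e\|\le\|\mathbf A\|\|\eta\|$, it suffices to find $\xi$ that satisfies (8) and makes the left-hand side of (7) at most $C(s/t)^{\nu'}\|e\|$. For $t\le s$ take $\xi=0$.

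For $t>s$ write $t=su^{1+4\nu}$ with $u>1$. Scale $\eta$ so that $\|e\|=s^{-\nu}$; then $\|e\|_\nu\le1$ by (5). Use the hypothesis with $su$ in place of $t$. It gives $\|e_k\|\le Mu^{-\nu}\|e\|$. In case (ii), lemma 2.4(a) yields

$$\|\xi^k\|\le M(su)^{\nu+1/2}\sum_l\lambda_l\|b_l\|^2\le Mu^\nu(su)^{1/2}\|e\|=Mt^{1/2}u^{-\nu}\|e\|.$$

In case (i) the last bound follows from lemma 2.4(b). Since $u^{-\nu}=(s/t)^{\nu'}$ and $k\le Mn(t)$, the vector $\xi^k$ has the required properties by lemma 2.4(c). □

## 4. Convergence rates for noisy data

Up to sign, $U$ is the dual function of the problem of minimizing $\|x-x_0\|^2$ subject to $\|\mathbf Ax-\mathbf y^\delta\|\le\delta$. Comparing iterates through computable bounds of this kind is also the idea of the monotone error rule [10].

**Lemma 4.1.** *Let $\hat\xi$ minimize $U$ over a finite set $\Xi\subset Y$. Then, for every $\xi\in\Xi$,*

$$\|x_0+\mathbf A^*\hat\xi-x^\dagger\|^2\le\|x_0+\mathbf A^*\xi-x^\dagger\|^2+4\delta\|\xi\|.$$

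**Proof.** For every $\xi\in Y$,

$$U(\xi)+\|e\|^2-\|\mathbf A^*\xi-e\|^2=2\delta\|\xi\|-2\langle\xi,\mathbf y^\delta-\mathbf Ax^\dagger\rangle\in[0,4\delta\|\xi\|].$$

Use the lower bound for $\hat\xi$ and the upper bound for $\xi$. □

**Theorem 4.2 (Order optimality).** *Let $0<\mu<\nu<1/2$, assume $S(\nu,n)$, and let $r\ge r_0$. For $0<\delta<1$ put $t=\delta^{-2/(2\mu+1)}$. Let $\hat x^\delta$ be obtained in one of the following ways.*

*(a) Algorithm 1 is run with $n_j\ge n(r^{j+1})$, either to its end or for at least $k(t)$ steps.*

*(b) Algorithm 1 is run repeatedly from $x_0$, with the constant sequences $n_j\equiv1$, $n_j\equiv2$, $n_j\equiv4$, and so on. The process is interrupted at any time after $4Nr(J_\delta+1)n(t)$ steps, and $\hat x^\delta$ is the iterate with the least value of $U$ recorded in all runs.*

*Then*

$$\|\hat x^\delta-x^\dagger\|\le C(1+\|e\|_\mu)\,\delta^{2\mu/(2\mu+1)},$$

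*with $C$ independent of $r$. Without any source condition, $\hat x^\delta\to x^\dagger$ as $\delta\to0$.*

**Proof.** Since $1\le t\le\delta^{-2}$, a complete run contains the index $k=k(t)$. In (b), let $\bar n$ be the least power of two with $\bar n\ge n(t)$. The run with $n_j\equiv\bar n$ is complete after at most $2\bar nNr(J_\delta+1)$ steps in total, and $\bar n\le2n(t)$. In both cases, therefore, the candidates include the iterate $x_k^\delta$ of a staircase satisfying (15).

By (16), lemma 2.4(d) and $\delta=t^{-\mu-1/2}$,

$$\|x_k^\delta-x^\dagger\|\le\big(C\|e\|_\mu+\sqrt{3N}\big)t^{-\mu},\qquad\delta\|\xi^{k,\delta}\|\le\big(C\|e\|_\mu+3N\big)t^{-2\mu}.$$

Lemma 4.1 gives the rate.

For general $e$ we have $\|e_k\|\le\|e-e'\|+Ct^{-\mu}\|e'\|_\mu$ for all $e'$ in $R((\mathbf A^*\mathbf A)^\mu)$, which is dense in $N(\mathbf A)^\perp$. Hence $e_{k(t)}\to0$. By lemma 2.4 and $\delta^2t\to0$, the quantities $\|x_k^\delta-x_k\|$ and $\delta\|\xi^{k,\delta}\|$ tend to zero as well. Now apply lemma 4.1 again. □

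**Remark 4.3 (Choice of the parameters).** Because $C$ does not depend on $r$, one may take $r=2+\lfloor\log(1+|\log\delta|)\rfloor$, which exceeds $r_0$ for small $\delta$. Version (b) then uses only the operators, the data and $\delta$. It reaches the optimal order within

$$O\big(n(t)\,|\log\delta|\,\log|\log\delta|\big)$$

steps and keeps it afterwards. By remark 2.3(a), this happens for every system and every $\mu<1/2$. Version (b) does not signal when this point has been reached. Version (a) terminates by itself, but it needs the function $n$.

## 5. Applications

### 5.1. Finitely smoothing problems

Let $\Gamma$ be a smooth, compact, connected Riemannian manifold of dimension $d\ge1$ without boundary. We assume:

(A3) $K:X\to L^2(\Gamma)$ is bounded and $R(K)=H^a(\Gamma)$ for some $a>0$. The equations are given by $A_ix=(Kx)|_{\Gamma_i}\in Y_i=L^2(\Gamma_i)$, where $\Gamma_0,\dots,\Gamma_{N-1}$ are nonempty open sets and $N\ge2$.

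Invertible elliptic operators of order $-a$, such as periodic convolutions with multipliers of size $(1+|\omega|)^{-a}$, are examples.

The splitting is *overlapping* if the $\Gamma_i$ cover $\Gamma$. It has *smooth interfaces* if the $\Gamma_i$ are disjoint and every remaining point of $\Gamma$ is the origin of a chart in which two of them are given by $z_d>0$ and $z_d<0$. Strips of a periodic image and arcs of a closed curve are of this type.

**Theorem 5.1.** *Assume (A3) and let $0<\nu<1/2$.*

*(a) If the splitting is overlapping, then $S(\nu,1)$ holds, and a staircase attains order $\nu$ with work $1+\log t$.*

*(b) Let the splitting have smooth interfaces. Suppose that $s:=a(1-2\nu)\notin\{\frac12,\frac32,\dots\}$, and let $\beta$ be the least element of this set above $s$. Then $S(\nu,n)$ holds with*

$$n(t)=\begin{cases}1,&a<\beta,\\(1+\log t)^2,&a=\beta,\\t^{1-\beta/a},&a>\beta.\end{cases} \tag{18}$$

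*A staircase attains order $\nu$ with work $1+\log t$, $(1+\log t)^3$ and $t^{1-\beta/a}$, respectively.*

*(c) In the situation of (b), let $a>\beta$. If order $\nu$ is attainable with work $n$, then $n(t)\ge ct^{1-\beta/a}$.*

**Proof.** By the closed graph and open mapping theorems, $\|K^*w\|\asymp\|w\|_{H^{-a}}$ for $w\in L^2(\Gamma)$. We extend elements of $Y_i$ by zero. For $\eta\in Y$ put $w=\sum_i\eta_i$, so that

$$\mathbf A^*\eta=K^*w,\qquad\|w\|_{L^2}\le\sqrt N\|\eta\|.$$

The assertions on the staircase follow from those on the splitting inequality. Indeed, apply the latter to a slightly larger exponent, which does not change $\beta$, and use corollary 3.4.

**Proof of (a).** Let $(\theta_i)$ be a smooth partition of unity subordinate to $(\Gamma_i)$. Multiplication by $\theta_i$ is bounded on $L^2$ and on $H^{-a}$. Hence $\xi_i=\theta_iw$ satisfies the conditions of remark 2.3(b).

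**Proof of (b).** Put $h=t^{-1/(2a)}\le1$, so that $h^a=t^{-1/2}$ and $h^{a-s}=t^{-\nu}$. Since $\|w\|_{H^{-s}}\le C\|w\|_{L^2}^{2\nu}\|w\|_{H^{-a}}^{1-2\nu}$, it suffices to find $\xi_i\in L^2(\Gamma_i)$ with

$$\begin{aligned}\Big\|w-\sum_i\xi_i\Big\|_{H^{-a}}+h^a\sum_i\|\xi_i\|_{L^2}&\le Ch^{a-s}\|w\|_{H^{-s}},\\ \sum_i\|\xi_i\|_{H^{-a}}&\le Cn(t)^{1/2}\|w\|_{H^{-a}}.\end{aligned} \tag{19}$$

By a fixed partition of unity we may assume that $w$ is supported in a fixed compact subset of a chart, each half of which lies in one of the $\Gamma_i$. We construct functions $\xi_\pm$ on $\mathbb R^d$, supported in $\{\pm z_d\ge0\}$, which satisfy (19). Multiplication by a smooth cut-off, equal to one on that compact set, then transfers them to $\Gamma$.

Write $\omega=(\omega',\omega_d)$ for the frequency and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. For $l\ge0$ let $P_l$ be the Fourier projection onto $\{2^l\le\langle\omega\rangle<2^{l+1}\}$. Put $J=\lfloor\log_2(1/h)\rfloor$ and $P=P_0+\dots+P_J$. Let $\chi_\pm$ be the indicator functions of the half-spaces. We claim that

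$$\|P_k\chi_\pm P_l\|_{L^2\to L^2}\le C2^{-|k-l|/2}. \tag{20}$$

By symmetry it suffices to consider $k\ge l+2$. For fixed $\omega'$, multiplication by $\chi_\pm$ acts in the variable $\omega_d$ as a combination of the identity and the Hilbert transform. Off the diagonal its kernel has modulus $(2\pi|\omega_d-\tilde\omega_d|)^{-1}$. The sections of the two frequency sets have distance at least $2^{k-1}$, and measures at most $2^{k+2}$ and $2^{l+2}$. The Hilbert–Schmidt norm is therefore at most $C2^{(l-k)/2}$, uniformly in $\omega'$. This proves (20).

Let $m=\beta-1/2$. This is a nonnegative integer with $|s-m|<1/2$. Let $\Lambda$ be the classical order reducing operator with symbol $\langle\omega'\rangle+\mathrm i\omega_d$ (see [8]). Its symbol has modulus $\langle\omega\rangle$. Since $\Lambda^m$ is a differential operator with respect to $z_d$, it preserves supports in each closed half-space. Thus the distributions

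$$w_\pm:=\Lambda^m\chi_\pm\Lambda^{-m}Pw$$

are supported in $\{\pm z_d\ge0\}$, and $w_++w_-=Pw$. By (20), for $q\in\{s,a\}$,

$$2^{-kq}\|P_kw_\pm\|_{L^2}\le C\sum_{l\le J}2^{(q-m)(l-k)-|l-k|/2}\,2^{-lq}\|P_lw\|_{L^2}.$$

Here $l-k\le J$, so Young's inequality for sequences gives

$$\|w_\pm\|_{H^{-q}}\le C\kappa_q\|w\|_{H^{-q}},\qquad\kappa_q:=\sum_{j=-\infty}^J2^{(q-m)j-|j|/2}. \tag{21}$$

We have $\kappa_s\le C$, because $|s-m|<1/2$. Since $a-m>-1/2$, we also have

$$\kappa_a\le C+\sum_{j=0}^J2^{(a-\beta)j}\le Cn(t)^{1/2},$$

with $n$ as in (18).

It remains to smooth $w_\pm$ without leaving the half-spaces. Choose $\varphi^\pm\in C_c^\infty(\{\pm z_d>0\})$ with integral one and with vanishing moments of orders $1,\dots,\lceil a\rceil$. Then

$$|1-\hat\varphi^\pm(h\omega)|\le C(h\langle\omega\rangle)^{a-s},\qquad|\hat\varphi^\pm(h\omega)|\le C\min\{1,(h\langle\omega\rangle)^{-s}\}.$$

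The functions $\xi_\pm:=h^{-d}\varphi^\pm(\cdot/h)*w_\pm$ have the required supports and satisfy

$$\|w_\pm-\xi_\pm\|_{H^{-a}}+h^a\|\xi_\pm\|_{L^2}\le Ch^{a-s}\|w_\pm\|_{H^{-s}},\qquad\|\xi_\pm\|_{H^{-a}}\le C\|w_\pm\|_{H^{-a}}.$$

Together with (21) and $\|w-Pw\|_{H^{-a}}\le h^{a-s}\|w\|_{H^{-s}}$, this proves (19).

**Proof of (c).** By theorem 3.1, $S(\nu,n)$ holds. We keep the notation $h$, $m$, $P_l$ and $P$. Since $\Gamma$ is connected, there is an interface chart, in which we may take $\Gamma_0=\{z_d>0\}$. We compute pairings with Lebesgue measure in this chart; the smooth volume density affects only the constants.

The idea is that (7) forces $\xi_0$ to reproduce a one-sided moment of $w$, which is large compared with $\|w\|_{H^{-a}}$.

Let $g(z)=z_d^m\theta(z)$, where $\theta$ is a smooth cut-off equal to one near the origin, and let $G=\chi_+g$. Integration by parts gives $|\hat G(\omega)|\le C_j\langle\omega'\rangle^{-j}\langle\omega_d\rangle^{-m-1}$ for every $j$. Hence $\|P_lG\|_{L^2}\le C2^{-l\beta}$. As $a>\beta$, we obtain

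$$\|PG\|_{H^a}\le Ch^{\beta-a},\qquad\|G-PG\|_{L^2}\le Ch^\beta.$$

Multiplying both parts by a cut-off equal to one on the support of $G$, we conclude that

$$|\langle v,G\rangle|\le Ch^{\beta-a}\big(\|v\|_{H^{-a}}+h^a\|v\|_{L^2}\big),\qquad v\in L^2(\Gamma). \tag{22}$$

Fix an integer $q\ge a$; then $q\ge m+1$. Choose $\psi\in C_c^\infty(\mathbb R)$ with $\psi^{(q-m-1)}(0)\ne0$. Choose a smooth function $\phi(z')$ with integral one and small support near the origin (take $\phi=1$ if $d=1$). For small $\varepsilon\ge h$ let

$$w(z)=\phi(z')\,\psi^{(q)}(z_d/\varepsilon).$$

Then $\|w\|_{L^2}\le C\varepsilon^{1/2}$ and $\|w\|_{H^{-q}}\le C\varepsilon^{q+1/2}$. Interpolation and integration by parts give, respectively,

$$\|w\|_{H^{-a}}\le C\varepsilon^{a+1/2},\qquad|\langle w,G\rangle|=c_0\,\varepsilon^{\beta+1/2},$$

where $c_0=m!\,|\psi^{(q-m-1)}(0)|>0$.

Apply $S(\nu,n)$ to $\eta=(w|_{\Gamma_i})_i$, and put $v=\sum_i\xi_i$. By (7) and $h\le\varepsilon$,

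$$\|w-v\|_{H^{-a}}+h^a\|w-v\|_{L^2}\le Ch^{a-s}\varepsilon^{s+1/2}.$$

Therefore (22) gives

$$|\langle w-v,G\rangle|\le C(h/\varepsilon)^{\beta-s}\varepsilon^{\beta+1/2}.$$

Since $\beta>s$, we can fix $D\ge1$ so large that, for $\varepsilon=Dh$, the right-hand side is at most $\frac12c_0\varepsilon^{\beta+1/2}$. For all large $t$ it follows from (8) that

$$\tfrac12c_0\,\varepsilon^{\beta+1/2}\le|\langle v,G\rangle|=|\langle\xi_0,g\rangle|\le C\|\xi_0\|_{H^{-a}}\le Cn(t)^{1/2}\varepsilon^{a+1/2}.$$

Thus $n(t)\ge ch^{2(\beta-a)}=ct^{1-\beta/a}$. For bounded $t$ the assertion follows from $n\ge1$. □

**Remark 5.2 (Comparison with bounded multipliers).** For both types of splitting, the min-max principle and Weyl's law show that the nonzero eigenvalues of $\mathbf A^*\mathbf A$ are of order $l^{-2a/d}$, $l=1,2,\dots$ For large $t$ there is thus an eigenvalue $\alpha\asymp1/t$ with $\alpha^\nu\ge2Mt^{-\nu}$. Let $e$ be a corresponding eigenvector of norm $\alpha^\nu$. By lemma 2.4(e), $\|e_k\|\le Mt^{-\nu}$ forces $\sigma_k\ge1/(4\alpha)\ge ct$.

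Consequently, every rule with a fixed upper bound on the multipliers needs at least $ct$ steps. Moreover, a schedule that satisfies (6) for all $e$ in the source set must have a partial sum in $[ct,Mt]$ for every large $t$. Its work is therefore at least $c\log t$. So the logarithmic bounds in theorem 5.1 are sharp among schedules that do not depend on the solution.

### 5.2. Inverse potential problem

Let $\Omega\subset\mathbb R^{d+1}$ be a bounded domain with smooth connected boundary $\Gamma$. For $x\in X=L^2(\Omega)$, let $u\in H_0^1(\Omega)$ solve $-\Delta u=x$, and let $Kx$ be the normal derivative of $u$ on $\Gamma$. The measurements are split into disjoint parts with smooth interfaces. This is the second test problem of [9], with a smooth domain in place of the square used there.

**Corollary 5.3.** *Let $0<\mu<1/2$ and $\|e\|_\mu<\infty$. For each sufficiently large fixed $r$, algorithm 1 with $n_j=\lceil(1+\log r^{j+1})^2\rceil$ terminates after $O(|\log\delta|^3)$ steps, and its output satisfies*

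$$\|\hat x^\delta-x^\dagger\|=O\big(\delta^{2\mu/(2\mu+1)}\big).$$

*If the parts overlap instead, one can take $n_j=1$, and $O(|\log\delta|)$ steps suffice.*

**Proof.** The operator $-\Delta$ is an isomorphism from $H^2(\Omega)\cap H_0^1(\Omega)$ onto $L^2(\Omega)$, and the normal derivative maps the former space onto $H^{1/2}(\Gamma)$ [14]. Thus (A3) holds with $a=1/2$. For every $\nu\in(\mu,1/2)$ we have $0<s<1/2$, and hence $\beta=a$. Apply theorems 5.1 and 4.2(a). The number of steps is $Nr\sum_{j\le J_\delta}n_j$. □

### 5.3. Comparison with the range-relaxed rule

The rriTK method [9, algorithm 1] has parameters $0<p<q<1$, $\tau>1$ and $\lambda_{\max}$, and it visits the equations cyclically. Let $\rho$ and $\rho'$ be the residual norms of the current equation before and after the step. The step is skipped if $\rho\le\tau\delta_i$. Otherwise, any multiplier with

$$p\rho+(1-p)\delta_i\le\rho'\le q\rho+(1-q)\delta_i \tag{23}$$

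is chosen, and it is reduced to $\lambda_{\max}$ if it exceeds this value. We allow $\lambda_{\max}=\infty$.

In the following example each step restores the residual of the other equation. As a result, (23) itself keeps the multipliers bounded.

**Theorem 5.4.** *Given $0<p<q<1$, there is a system of two ill-posed equations with the following properties, for every $0<\nu<1/2$.*

*(a) $S(\nu,1)$ holds. Hence algorithm 1, with $n_j=1$ and large fixed $r$, is order optimal in $O(|\log\delta|)$ steps.*

*(b) Let $\tau>1$ and $M\ge1$. For all small $\delta$ there are a solution with $\|e\|_\nu\le1$ and data satisfying (2) such that every run of rriTK, with any $\lambda_{\max}\in(0,\infty]$, has*

$$\|x_k^\delta-x^\dagger\|>M\delta^{2\nu/(2\nu+1)}\qquad\text{for all }k\le c\,\delta^{-2/(2\nu+1)}.$$

*Here $c>0$ depends only on $p$, $q$, $\tau$, $M$ and $\nu$.*

**Proof.** Put $\theta=1-q$ and $\kappa=p\theta/4$. Let $X=Y_0=Y_1=\ell^2(\mathbb N;\mathbb R^2)$. On the $l$th plane, with $\varepsilon=2^{-l}$, define

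$$A_0(u,v)=(\varepsilon v+u,\ \kappa\varepsilon v),\qquad A_1(u,v)=(\varepsilon v-u,\ \kappa\varepsilon v).$$

Both operators are bounded and injective, with unbounded inverses.

Since $|\varepsilon v-u|\le|\varepsilon v+u|+2\varepsilon|v|$, we have $\|A_1x\|\le C\|A_0x\|$. So $A_1=HA_0$ for a bounded operator $H$. Remark 2.3(b) applies with $\xi=(\eta_0+H^*\eta_1,0)$, for all exponents below $1/2$. With theorem 4.2 this proves (a).

For (b), fix $D\ge8\tau/\theta$ with $D^{2\nu/(2\nu+1)}>2M$. Let $\varepsilon$ be the least number $2^{-l}$ with $\varepsilon^{2\nu+1}\ge D\delta$. Take $e=(0,v_0)$ in the corresponding plane, with $v_0=\varepsilon^{2\nu}$, and take $y_i^\delta=y_i$. On this plane $\mathbf A^*\mathbf A=\operatorname{diag}(2,\,2(1+\kappa^2)\varepsilon^2)$. Therefore

$$\|e\|_\nu\le1,\qquad\|\mathbf Ae\|\le2\varepsilon v_0,\qquad\tau\delta_i\le\theta\varepsilon v_0/8.$$

Let $\bar\lambda=2/p^2$ and $\bar k=p^2/(32\varepsilon^2)$. If $k\le\bar k$ and $\lambda_0,\dots,\lambda_{k-1}\le\bar\lambda$, then lemma 2.4(e) gives

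$$\|e_k-e\|\le v_0/2. \tag{24}$$

This implies $\|e_k\|\ge v_0/2>M\delta^{2\nu/(2\nu+1)}$. Since $\bar k\ge c\,\delta^{-2/(2\nu+1)}$, it remains to show that $\lambda_k\le\bar\lambda$ for $k\le\bar k$. This is clear if $\lambda_{\max}\le\bar\lambda$, so assume the contrary. Let $\delta$ be so small that $6\bar\lambda\varepsilon^2\le\theta/8$.

Write $e_k=(u,v)$ and $A_{i_k}e_k=(w,\kappa\varepsilon v)$. Along with the bound on the multipliers, we prove by induction that

$$\theta\varepsilon v\le w\le2\varepsilon v. \tag{25}$$

This holds for $k=0$, where $w=\varepsilon v$. Assume (25) at step $k$, and assume that all earlier multipliers are at most $\bar\lambda$. By (24), $v\ge v_0/2$. Hence $\tau\delta_i\le\theta\varepsilon v/4<\rho$, and the step is not skipped. Also $\rho\le(2+\kappa)\varepsilon v$.

Let $\lambda$ satisfy (23). Compare the minimizer in (3) with the point obtained by changing only $u$, so that $w$ becomes zero. Using $\rho'\ge pw$ and $\kappa\varepsilon v\le pw/4$, we get

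$$\lambda p^2w^2\le\lambda\rho'^2\le\lambda\kappa^2\varepsilon^2v^2+w^2\le\lambda p^2w^2/16+w^2.$$

Thus $\lambda\le\bar\lambda$. In particular the multiplier is not reduced, and $\lambda_k=\lambda$.

Denote the values of $v$ and $w$ after the step by $v'$ and $w'$. The optimality condition for (3) gives

$$v'=v-\lambda\varepsilon(w'+\kappa^2\varepsilon v'),\qquad\big(1+\lambda(1+\varepsilon^2)\big)w'=w-\lambda\kappa^2\varepsilon^3v'.$$

The first identity yields $|v'-v|\le2\bar\lambda\varepsilon\rho'\le6\bar\lambda\varepsilon^2v\le\theta v/8$. The second then yields $w'\ge0$. Moreover, by (23),

$$w'\le q\rho+\delta_i\le(2q+\kappa+\theta/4)\varepsilon v\le(2-3\theta/2)\varepsilon v.$$

The first component of the residual of the other equation is $2\varepsilon v'-w'$, and it satisfies

$$2\varepsilon v'\ge2\varepsilon v'-w'\ge\tfrac54\theta\varepsilon v\ge\theta\varepsilon v'.$$

This is (25) at step $k+1$, and the induction is complete. □

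## 6. Conclusions and future work

For source exponents below $1/2$, the work of the iTK method in the sense of definition 2.1 is governed by the splitting inequality (7), (8). The description is exact up to one logarithmic factor and an arbitrarily small loss in the exponent. Within these margins, neither knowledge of the solution nor a free choice of the order of the equations improves on a cyclic staircase.

For finitely smoothing problems, the logarithmic complexity of the iterated Tikhonov method survives any fixed overlapping splitting. Without overlap, the exponent of the work is a step function of the smoothness of the solution, with jumps where $a(1-2\nu)$ is a half-integer.

Several questions remain open. We do not know whether theorem 3.3 holds with $\mu=\nu$, what happens for exponents $\nu\ge1/2$, or whether the loss in proposition 3.5 is necessary. The power three of the logarithm in the critical case is not claimed to be sharp. Our constants depend on $N$, and each step (3) is assumed to be solved exactly. Finally, sections 3 and 4 also apply to partitions with cross points and to infinitely smoothing operators, such as the Gaussian blur in [9], but we have not determined the best work function for these cases.
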